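# SEMI-STOCHASTIC BLOCK COORDINATE DESCENT WITH HARD THRESHOLDING: COUNTEREXAMPLES AND SHORT PROOFS OF TWO CORRECTED THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard thresholding is a standard way to keep a learned model sparse. The SBCD-HTP algorithm applies it once per epoch, and its main convergence theorem asserts that the expected objective gap after $r$ epochs is at most $2^{-r}$ times the initial gap. We show that this theorem is false, even for quadratic losses, so it cannot be proved at full strength. We then give short, self-contained proofs of two corrections. The first keeps the restricted assumptions, step size, epoch length and conclusion, with sparsity linear in the condition number, but modifies the epoch. The second keeps the algorithm, but strengthens the assumptions and loses a factor of the condition number. That loss is unavoidable.

## 1 INTRODUCTION

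Many estimators in high-dimensional learning are defined by the problem

$$\min_{w\in\mathbb R^d}\ F(w):=\frac1n\sum_{i=1}^n f_i(w)\qquad\text{subject to }\|w\|_0\le s,\tag{1}$$

where the losses $f_i$ are convex and differentiable. Let $w^*$ be a solution with at most $s^*$ nonzero entries. Let $\mu$ and $L$ be the restricted strong convexity and smoothness constants, and put $\kappa=L/\mu$. The usual analyses of gradient hard thresholding require $s=\Omega(\kappa^2s^*)$ and threshold after every step (Jain et al., 2014; Li et al., 2016; Chen & Gu, 2016).

Anonymous (n.d.), which we call the source paper, proposed Semi-stochastic Block Coordinate Descent Hard Thresholding Pursuit (SBCD-HTP). Its number of blocks $k$, step size $\eta$ and epoch length $m$ satisfy

$$k=10,\qquad \frac1{60L}\le\eta\le\frac1{48L},\qquad m\ge1800\kappa.\tag{2}$$

Some lower bound on $\eta$ is clearly needed, and we take this one from Appendix C.3 of that paper. Its Theorem 1 claims that, for $s\ge\Omega(\kappa s^*)$,

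$$\mathbb E[F(\widetilde w^r)-F(w^*)]\le2^{-r}\,\mathbb E[F(\widetilde w^0)-F(w^*)].\tag{3}$$

The printed bound has a further term proportional to the squared norm of part of $\nabla F(w^*)$. This term is zero when $w^*$ solves (1) and $s>s^*$: every change of a single coordinate of $w^*$ is then feasible, so $\nabla F(w^*)=0$. We ask:

*Does SBCD-HTP satisfy (3), and if not, what must change for a simple proof to exist?*

**Table 1:** The claimed theorem and its corrections, under (2).

| Statement | Algorithm | Assumptions | Sparsity | Batch size | Factor in (3) |
|---|---|---|---|---|---|
| Source claim (false) | SBCD-HTP | restricted | $\Omega(\kappa s^*)$ | any | $2^{-r}$ |
| Theorem 1 | modified epoch | restricted | $\Omega(\kappa s^*)$ | any | $2^{-r}$ |
| Theorem 2 | SBCD-HTP | global | $s>s^*$ | $\ge\min\{3\kappa,n\}$ | $\kappa2^{-r}$ |

Our answer has three parts.

• Inequality (3) fails for SBCD-HTP already at $r=1$. No tuning of $\eta$, $m$ or the constant in $\Omega(\kappa s^*)$ restores it (Proposition 1).

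• A proximal variant satisfies (3) under the original hypotheses (Theorem 1). The proof is one telescoping sum supported by three elementary lemmas, and it invokes no earlier convergence or thresholding result.

• Under global assumptions, a few lines show that the unmodified algorithm converges linearly with a sufficiently large batch or small step (Theorem 2).

## 2 RELATED WORK

We know of no argument for the claimed theorem other than the one in the source paper. Shang et al. (2019) also postpone thresholding to the end of an epoch. The scheme closest to our variant is that of Juditsky et al. (2020), whose stages run stochastic mirror descent, average, and then sparsify. They assume quadratic growth on the whole feasible set. Qu et al. (2016) analyze proximal SVRG under restricted strong convexity, with globally smooth losses and a regularized objective. Sparsity $\mathcal O(\kappa s^*)$ was achieved by Axiotis & Sviridenko (2020; 2022) through adaptive regularization. Their guarantee holds against any sparse comparator, and their faster method uses $\widetilde{\mathcal O}(\kappa)$ full gradients.

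Our proof combines known tools. The gradient bound and the sum over an epoch come from Johnson & Zhang (2013) and Xiao & Zhang (2014). Comparing a block step with a full proximal step is standard in coordinate descent (Richtárik & Takáč, 2014; Zhao et al., 2014). Our penalty is the exclusive lasso (Kowalski, 2009; Zhou et al., 2010), and exempting large coordinates from a penalty appears in Zhang (2009). The norm $\|\cdot\|_\star$ below is dual to the $k$-support norm of Argyriou et al. (2012). Lemma 2 combines the variational formula for that norm (McDonald et al., 2016) with the usual tail estimate of compressed sensing. Lemma 3 is a variant of the thresholding bounds of Li et al. (2016) and Shen & Li (2018).

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $v_I$ for $v$ with its entries outside $I$ set to zero. The operator $HT(v,s)$ retains $s$ entries of largest magnitude, with ties broken arbitrarily. We also use the norm

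$$\|v\|_\star=\max_{|I|\le2s}\|v_I\|.$$

Throughout, $1\le s^*<s\le d$, $\widehat s=2s+s^*$, and the initial point $\widetilde w^0$ is feasible. The blocks $\mathcal G_1,\dots,\mathcal G_k$ form any partition of $[d]$. Each $f_i$ is convex, as the source paper also requires in its (13)–(14). The next two assumptions are those of the source paper, with $\mu=\rho^-_{\widehat s}$ and $L=\rho^+_{\widehat s}$.

**Assumption 1 (Restricted Strong Convexity)** *For all $w,v\in\mathbb R^d$ with $\|v\|_0\le\widehat s$,*
$$F(w+v)\ge F(w)+\langle\nabla F(w),v\rangle+\tfrac\mu2\|v\|^2.$$

**Assumption 2 (Restricted Strong Smoothness)** *For all $i\in[n]$ and $w,v\in\mathbb R^d$ with $\|v\|_0\le\widehat s$,*
$$f_i(w+v)\le f_i(w)+\langle\nabla f_i(w),v\rangle+\tfrac L2\|v\|^2.$$

An epoch of SBCD-HTP starts at the snapshot $w^0=\widetilde w=\widetilde w^r$. At step $t$ it independently draws a uniform batch $\mathcal B\subseteq[n]$ of fixed size and a uniform index $j\in[k]$. With

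$$g^t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\big(\nabla f_i(w^t)-\nabla f_i(\widetilde w)\big)+\nabla F(\widetilde w),\tag{4}$$

it sets $w^{t+1}=w^t-\eta g^t_{\mathcal S}$, where $\mathcal S=\operatorname{supp}(\widetilde w)\cup\mathcal G_j$. The next snapshot is $\widetilde w^{r+1}=HT(w^m,s)$.

## 4 A PROXIMAL VARIANT OF SBCD-HTP

### 4.1 THE ALGORITHM

The assumptions control sparse displacements, whereas the inner iterates of SBCD-HTP can be dense. We keep them nearly sparse with a convex penalty. For $q=\lfloor s/2\rfloor$ and a set $T$ of $q$ coordinates, define

$$\phi(w)=\frac kq\sum_{j=1}^k\|w_{\mathcal G_j\setminus T}\|_1^2,\qquad\text{so that}\qquad\frac1q\|w_{T^c}\|_1^2\le\phi(w)\le\frac kq\|w_{T^c}\|_1^2.\tag{5}$$

**Algorithm 1** Proximal SBCD-HTP

For $r=0,\dots,R-1$:

1. Set $\widetilde w=\widetilde w^r$ and compute $\nabla F(\widetilde w)$. Let $T$ index $q$ largest entries of $\widetilde w$ in magnitude, and set $w^0=\widetilde w_T$.
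2. For $t=0,\dots,m-1$, draw $\mathcal B$ and $j$ as above. Let $w^{t+1}$ agree on $T\cup\mathcal G_j$ with
$$z^t=\arg\min_z\ \|z-(w^t-\eta g^t)\|^2+3\phi(z),\tag{6}$$
and agree with $w^t$ elsewhere.
3. Set $\bar w=\frac1m\sum_{t=0}^{m-1}w^t$ and $\widetilde w^{r+1}=HT(\bar w,s)$.

There are three changes from SBCD-HTP. The epoch starts from the larger half of the snapshot, the sampled block is shrunk, and the iterates are averaged.

Problem (6) separates over $T$ and the sets $\mathcal G_j\setminus T$, so only the coordinates in $T\cup\mathcal G_j$ are computed. On $T$, the solution equals $y=w^t-\eta g^t$. On $\mathcal G_j\setminus T$, it soft-thresholds $y$ at the level $\tau$ satisfying $\tau=\frac{3k}q\sum_{l\in\mathcal G_j\setminus T}(|y_l|-\tau)_+$.

### 4.2 CONVERGENCE ANALYSIS

The results of this subsection are proved in Appendix C.

**Theorem 1** *Let Assumptions 1 and 2 and the conditions (2) hold, and let $s\ge10^6\kappa s^*$. Let $w^*$ solve (1), with $\|w^*\|_0\le s^*$. Then Algorithm 1 satisfies (3) for every $r$ and every batch size.*

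**Corollary 1** *In this setting, an expected gap of $\epsilon$ is reached with $\mathcal O((n+\kappa|\mathcal B|)\log(1/\epsilon))$ gradient evaluations and $\mathcal O(\log(1/\epsilon))$ hard thresholding operations.*

**Remark 1** Since $k=10$, these are the orders claimed in the source paper. However, each inner step must also find $\tau$, for example by sorting one block. The low thresholding count therefore does not by itself imply a saving in running time. We have not optimized the constant $10^6$.

In statistical applications $w^*$ is often a true parameter, which need not solve (1). To cover this case, define

$$D_i(w)=f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle,\qquad D=\frac1n\sum_{i=1}^nD_i.$$

These functions are convex and nonnegative, and $D=F-F(w^*)$ when $\nabla F(w^*)=0$.

**Corollary 2** *In the setting of Theorem 1, let $w^*$ instead be any $s^*$-sparse vector, and fix $\widetilde w^0$. Then*

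$$\mathbb ED(\widetilde w^r)\le2^{-r}D(\widetilde w^0)+\frac{60}\mu\|\nabla F(w^*)\|_\star^2,$$

$$\mathbb E\|\widetilde w^r-w^*\|\le\sqrt{\frac{2^{1-r}D(\widetilde w^0)}\mu}+\frac{11\sqrt{\widehat s}}\mu\|\nabla F(w^*)\|_\infty.$$

The statistical error has the order claimed in the source paper. For such nonstationary $w^*$ we do not obtain its objective bound, whose error coefficient is of order $\eta$.

## 5 THE UNMODIFIED ALGORITHM

The following counterexamples are constructed in Appendix D. Each is a convex quadratic with identical components, $s^*=1$, $\widetilde w^0=0$, $F(w^*)=0$ and $\nabla F(w^*)=0$. The claimed theorem would therefore give $\varrho:=\mathbb EF(\widetilde w^1)/F(\widetilde w^0)\le\frac12$.

**Proposition 1** *Fix any $s\ge3$, any $n\ge2$ and any batch size. For SBCD-HTP, with any partition into blocks, the following hold.*

*(a) There are instances satisfying Assumptions 1 and 2 with $\mu=1$ and $L=2$ on which $\varrho\to\infty$ as $d\to\infty$, for every fixed $\eta>0$, $k$ and $m\ge2$.*

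*(b) For every $\kappa>100$, there is an instance satisfying Assumptions 1 and 2 on which $\varrho\ge\kappa/(\kappa+100)>\frac12$ for all $\eta$, $k$ and $m$.*

*(c) For every integer $\kappa\ge2$, there is a globally $\mu$-strongly convex and $L$-smooth instance on which $\varrho\ge4\cdot10^{-6}\kappa$ when $k=10$, $\eta=1/(48L)$ and $m=1800\kappa$.*

**Remark 2** Appendix C.1 of the source paper restricts each update to a sparse set containing the supports of $w^*$ and of the next snapshot. The algorithm performs no such restriction. In addition, its (23) replaces a sum of $m$ objective gaps by $m$ times the final gap without justification, and its (25) assumes a constant $\sigma$ for which no bound is proved.

Part (a) shows that the restricted assumptions give no dimension-free bound for SBCD-HTP. Global assumptions do give one, as we prove in Appendix E.

**Theorem 2** *Suppose Assumptions 1 and 2 hold without the restriction on $\|v\|_0$, and let $w^*$ solve (1), with $\|w^*\|_0\le s^*<s$. Let $k=10$, $0<\eta\le1/(48L)$, $m\ge30/(\eta\mu)$ and $|\mathcal B|\ge\min\{144\eta L\kappa,n\}$. Then SBCD-HTP satisfies*

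$$\mathbb E\|\widetilde w^r-w^*\|^2\le2^{-r}\,\mathbb E\|\widetilde w^0-w^*\|^2,$$

*and hence satisfies (3) with its right-hand side multiplied by $\kappa$.*

The parameter conditions follow from (2) when $|\mathcal B|\ge\min\{3\kappa,n\}$. By Proposition 1(c), the factor $\kappa$ is necessary up to a constant. We do not know whether the batch condition is necessary.

## 6 CONCLUSION

The main guarantee claimed for SBCD-HTP does not hold. A squared $\ell_1$ penalty outside the largest coordinates, together with averaging, restores it under the same assumptions. The proof is short because this one penalty controls both the dense inner steps and the loss from thresholding. The asynchronous theorem of the source paper is not addressed here.

## REFERENCES

Anonymous. Efficient high-dimensional data representation learning via semi-stochastic block coordinate descent methods. Manuscript under double-blind review, n.d.

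A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *NIPS*, 2012.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.

J. Chen and Q. Gu. Accelerated stochastic block coordinate gradient descent for sparsity constrained nonconvex optimization. In *UAI*, 2016.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

A. Juditsky, A. Kulunchakov, and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.

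M. Kowalski. Sparse regression using mixed norms. *Appl. Comput. Harmon. Anal.*, 27(3), 2009.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. In *ICML*, 2016.

A. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *JMLR*, 17, 2016.

C. Qu, Y. Li, and H. Xu. Linear convergence of SVRG in statistical estimation. arXiv:1611.01957, 2016.

P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 144, 2014.

F. Shang, B. Wei, H. Liu, Y. Liu, and J. Zhuo. Efficient relaxed gradient support pursuit for sparsity constrained non-convex optimization. arXiv:1912.00858, 2019.

J. Shen and P. Li. A tight bound of hard thresholding. *JMLR*, 18, 2018.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 24(4), 2014.

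T. Zhang. Some sharp performance bounds for least squares regression with $L_1$ regularization. arXiv:0908.2869, 2009.

T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. In *NIPS*, 2014.

Y. Zhou, R. Jin, and S. Hoi. Exclusive lasso for multi-task feature selection. In *AISTATS*, 2010.

# APPENDIX

## A KEY LEMMAS

**Lemma 1** *Under Assumption 2, every $w\in\mathbb R^d$ satisfies $\|\nabla D_i(w)\|_\star^2\le2LD_i(w)$ and $\|\nabla D(w)\|_\star^2\le2LD(w)$.*

**Lemma 2** *For any set $T$ of size $q$ and all $g,w,z\in\mathbb R^d$,*

$$2\langle g,w-z\rangle\le\|g\|_\star^2+\|w-z\|^2+\phi(w)+\phi(z),\tag{7}$$

$$|\langle g,w-HT(w,s)\rangle|\le\|g\|_\star\sqrt{\phi(w)}.\tag{8}$$

**Lemma 3** *If $T$ indexes $q>s^*$ largest entries of $w$ in magnitude, then*
$$\|w_T-w^*\|^2\le\alpha\|w-w^*\|^2,\qquad\alpha=\Big(1+\sqrt{s^*/(q-s^*)}\Big)^2.$$

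## B PROOFS OF KEY LEMMAS

### B.1 PROOF OF LEMMA 1

Let $v$ retain the $\min\{2s,d\}$ largest entries of $\nabla D_i(w)$ in magnitude. Assumption 2 gives $0\le D_i(w-v/L)\le D_i(w)-\|v\|^2/(2L)$. The same argument applies to $D$. □

### B.2 PROOF OF LEMMA 2

If weights $p_l\in[0,1]$ sum to at most $2s$, then $\sum_lp_lg_l^2\le\|g\|_\star^2$. We use this fact twice.

For (7), put $v=w-z$ and $a=\|v_{T^c}\|_1$, and ignore coordinates where $v_l=0$. Take $p_l=1$ on $T$ and $p_l=\min\{1,2q|v_l|/a\}$ outside $T$. These weights sum to at most $3q\le2s$. Outside $T$ we have $v_l^2/p_l\le v_l^2+a|v_l|/(2q)$. Hence

$$2\langle g,v\rangle\le\sum_l\Big(p_lg_l^2+\frac{v_l^2}{p_l}\Big)\le\|g\|_\star^2+\|v\|^2+\frac{a^2}{2q}.$$

By (5), $a^2\le2\|w_{T^c}\|_1^2+2\|z_{T^c}\|_1^2\le2q(\phi(w)+\phi(z))$, which proves (7).

For (8), put $e=w-HT(w,s)$ and $a=\|w_{T^c}\|_1$. Thresholding retains the largest entries, so $\|e\|_1\le a$, and we may assume $a>0$. At least $s-q\ge q$ retained entries lie outside $T$, so $\|e\|_\infty\le a/q$. Thus the weights $p_l=q|e_l|/a$ lie in $[0,1]$ and sum to at most $q$. Cauchy–Schwarz and (5) give

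$$|\langle g,e\rangle|\le\frac aq\sum_lp_l|g_l|\le\frac a{\sqrt q}\|g\|_\star\le\|g\|_\star\sqrt{\phi(w)}.\qquad\square$$

### B.3 PROOF OF LEMMA 3

With $I=\operatorname{supp}(w^*)$, we have $w_T-w^*=(w-w^*)_{T\cup I}-w_{I\setminus T}$. Each of the at most $s^*$ entries indexed by $I\setminus T$ is no larger in magnitude than each of the at least $q-s^*$ entries indexed by $T\setminus I$. Therefore

$$\|w_{I\setminus T}\|^2\le\frac{s^*}{q-s^*}\|w_{T\setminus I}\|^2\le\frac{s^*}{q-s^*}\|w-w^*\|^2.$$

The triangle inequality finishes the proof. □

## C PROOFS OF THEOREM 1 AND COROLLARIES 1 AND 2

### C.1 PROOF OF THEOREM 1

Condition on the snapshot $\widetilde w$, and write $\widetilde w^+$ for the next one. Put $x=\eta L$ and $b=\nabla F(w^*)$. Here $b=0$, but we keep it in the formulas for Corollary 2. We will bound the convex function

$$Z(w)=(1-4x)D(w)+\frac{\phi(w)}{2\eta}$$

at $\bar w$, and then show that this value controls $D(\widetilde w^+)$.

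**One step.** Abbreviate $w=w^t$, $g=g^t$ and $z=z^t$. The objective in (6) is $2$-strongly convex, so its value at $w^*$ exceeds its minimum by at least $\|z-w^*\|^2$. Expanding the squares gives

$$\|z-w^*\|^2+\|z-w\|^2+3\phi(z)\le\|w-w^*\|^2+3\phi(w^*)-2\eta\langle g,w-w^*\rangle+2\eta\langle g,w-z\rangle.$$

Bound the last term by (7), applied to $\eta g$. With $V(w)=\|w-w^*\|^2+2\phi(w)$, we obtain

$$V(z)-V(w)\le3\phi(w^*)-\phi(w)-2\eta\langle g,w-w^*\rangle+\eta^2\|g\|_\star^2.\tag{9}$$

The algorithm copies $z$ on $T$ with probability $1$, and on each $\mathcal G_j\setminus T$ with probability $1/k$. Hence the left-hand side of (9) equals $\mathbb E_j\Phi(w^{t+1})-\Phi(w)$, where

$$\Phi(w)=\|(w-w^*)_T\|^2+k\|(w-w^*)_{T^c}\|^2+2k\phi(w).$$

Now average over $\mathcal B$. Since $\mathbb Eg=\nabla D(w)+b$, convexity gives

$$\mathbb E\langle g,w-w^*\rangle\ge D(w)+\langle b,w-w^*\rangle.$$

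Writing $D_{\mathcal B}$ for the batch average of the $D_i$, we have $g=\nabla D_{\mathcal B}(w)-\nabla D_{\mathcal B}(\widetilde w)+\nabla D(\widetilde w)+b$. Apply the triangle inequality, Cauchy–Schwarz with $\frac14+\frac13+\frac13+\frac1{12}=1$, Jensen's inequality and Lemma 1. This gives

$$\mathbb E\|g\|_\star^2\le8LD(w)+12LD(\widetilde w)+12\|b\|_\star^2.$$

Dividing (9) by $2\eta$, we conclude that, conditionally on $w^t=w$,

$$Z(w)\le\frac{\Phi(w)-\mathbb E\Phi(w^{t+1})+3\phi(w^*)}{2\eta}+6xD(\widetilde w)+6\eta\|b\|_\star^2-\langle b,w-w^*\rangle.\tag{10}$$

**One epoch.** Since $w^0$ vanishes outside $T$ and $w^*$ is $s^*$-sparse,

$$\Phi(w^0)\le k\|w^0-w^*\|^2,\qquad\phi(w^*)\le\frac{ks^*}q\|w^*_{T^c}\|^2\le\frac{ks^*}q\|w^0-w^*\|^2.$$

Lemma 3 and Assumption 1 give $\|w^0-w^*\|^2\le2\alpha D(\widetilde w)/\mu$. Take expectations in (10) and average over $t$. The terms in $\Phi\ge0$ telescope, and convexity of $Z$ yields

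$$\mathbb EZ(\bar w)\le A\,D(\widetilde w)+6\eta\|b\|_\star^2-\mathbb E\langle b,\bar w-w^*\rangle,\qquad A=\frac{\alpha k}{\eta\mu}\Big(\frac1m+\frac{3s^*}q\Big)+6x.\tag{11}$$

**Thresholding.** Let $\varepsilon>0$. By (8) and Lemma 1, the function $\lambda\mapsto\sqrt{D(\bar w+\lambda(\widetilde w^+-\bar w))+\varepsilon}$ has derivative at most $\sqrt{L\phi(\bar w)/2}$. Integrate over $[0,1]$, let $\varepsilon\to0$, and apply Cauchy–Schwarz:

$$D(\widetilde w^+)\le\Big(\sqrt{D(\bar w)}+\sqrt{L\phi(\bar w)/2}\Big)^2\le\Big(\frac1{1-4x}+x\Big)Z(\bar w)\le\frac{Z(\bar w)}{1-5x}.\tag{12}$$

With $b=0$, (11) and (12) give $\mathbb ED(\widetilde w^+)\le\gamma D(\widetilde w)$, where $\gamma=A/(1-5x)$.

It remains to evaluate $\gamma$. Since $q\ge4\cdot10^5\kappa s^*$, we have $\alpha\le(601/600)^2$ and $\frac1m+\frac{3s^*}q\le\frac{1.0135}{1800\kappa}$. Thus $A\le\frac{1.02}{180x}+6x$. The convex function $\frac{1.02}{180x}+8.4x$ equals $0.48$ at $x=1/60$ and $0.447$ at $x=1/48$. Hence $\gamma\le0.48$ throughout (2), and iterating over epochs proves (3). □

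### C.2 PROOF OF COROLLARY 1

Take $m=\lceil1800\kappa\rceil$. An epoch uses at most $n+2m|\mathcal B|$ component gradients and two hard thresholding operations. By Theorem 1, $\mathcal O(\log(1/\epsilon))$ epochs suffice. □

### C.3 PROOF OF COROLLARY 2

Inequalities (11) and (12) did not use optimality of $w^*$. Write $Z=Z(\bar w)$. We have $\phi(\bar w)\le2\eta Z\le Z/(24\mu)$. Assumption 1 and (12) give $\|\widetilde w^+-w^*\|^2\le96Z/(43\mu)$. Since $\widetilde w^+-w^*$ is $2s$-sparse, (8) yields

$$|\langle b,\bar w-w^*\rangle|\le\|b\|_\star\Big(\sqrt{\phi(\bar w)}+\|\widetilde w^+-w^*\|\Big)\le2\|b\|_\star\sqrt{Z/\mu}\le\frac Z{25}+\frac{25}\mu\|b\|_\star^2.$$

Insert this into (11), and use (12) and $6\eta\le1/(8\mu)$:

$$\mathbb ED(\widetilde w^+)\le\frac{25}{24}\Big(0.48\,D(\widetilde w)+\frac{48}{43}\cdot\frac{25.125}\mu\|b\|_\star^2\Big)\le\frac12D(\widetilde w)+\frac{30}\mu\|b\|_\star^2.$$

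Iteration gives the first bound. The second follows from Assumption 1, Jensen's inequality and $\|b\|_\star\le\sqrt{\widehat s}\,\|b\|_\infty$. □

## D PROOF OF PROPOSITION 1

Take $w^*=e_1$ and $f_i(w)=F(w)=\frac12(w-e_1)^\top H(w-e_1)$, with $H\succeq0$. Then $g^t=\nabla F(w^t)$. The first snapshot has empty support, so each coordinate is updated with probability $1/k$. Consequently

$$\mathbb Ew^m=e_1-(I-\eta H/k)^me_1.\tag{13}$$

Below, $w=w^m$ and $y=HT(w,s)=\widetilde w^1$.

**Part (a).** Let $H=I+\mathbf 1\mathbf 1^\top/\widehat s$. Every $\widehat s$-sparse $v$ satisfies $\|v\|^2\le v^\top Hv\le2\|v\|^2$. By (13),

$$\mathbb E\langle\mathbf 1,w\rangle=1-\Big(1-\frac\eta k\Big(1+\frac d{\widehat s}\Big)\Big)^m,$$

which is a polynomial in $d$ of degree $m\ge2$. Since $\|y\|\ge\|w\|_\infty\ge|\langle\mathbf 1,w\rangle|/d$, we get $\mathbb E\|y\|\to\infty$. Thus $\mathbb EF(y)\ge\frac12\mathbb E\|y-e_1\|^2\to\infty$, while $F(0)\le1$.

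**The instance for (b) and (c).** Let $d=2\widehat s+1$, $U=\{2,\dots,d\}$ and $u=\mathbf 1_U/\sqrt{2\widehat s}$. For $L\ge1$ and $\theta\in\{0,\frac12\}$, define

$$F(v)=\frac14\big(1-v_1+\langle u,v\rangle\big)^2+\frac\theta4\big(1-v_1-\langle u,v\rangle\big)^2+\frac L2\big(\|v_U\|^2-\langle u,v\rangle^2\big).$$

The Hessian has eigenvalue $1$ on $e_1-u$, eigenvalue $\theta$ on $e_1+u$, and eigenvalue $L$ on their orthogonal complement. In particular, $F$ is convex and globally $L$-smooth.

For $\widehat s$-sparse $v$ we have $\langle u,v\rangle^2\le\frac12\|v_U\|^2$, and hence $\|v\|^2\le2(v_1-\langle u,v\rangle)^2+2\|v_U\|^2$. Therefore

$$F(e_1+v)\ge\frac14\big(v_1-\langle u,v\rangle\big)^2+\frac L4\|v_U\|^2\ge\frac18\|v\|^2.\tag{14}$$

The vector $y$ retains at least the $s-1$ largest of the $4s+2$ entries of $w$ in $U$, and $(4s+2)/(s-1)\le9$. If $y$ discards $w_1$, it retains an entry in $U$ at least as large in magnitude. Thus

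$$\|w_U\|\le3\|y_U\|,\qquad|w_1-y_1|\le\|y_U\|.\tag{15}$$

**Part (b).** Take $\theta=0$ and $L=\kappa/4$. Since $F$ is quadratic, (14) gives Assumption 1 with $\mu=1/4$. By (15), Cauchy–Schwarz and (14),

$$1-w_1-\langle u,w\rangle\le\big(1-y_1+\langle u,y\rangle\big)+5\|y_U\|\le\sqrt{4(1+25/L)F(y)}.$$

Because $H(e_1+u)=0$, the left-hand side has expectation $1$ by (13). Jensen's inequality gives $1\le4(1+25/L)\,\mathbb EF(y)$. As $F(0)=1/4$, this says that $\varrho\ge\kappa/(\kappa+100)$.

**Part (c).** Take $\theta=\frac12$ and $L=\kappa/2$. Then $F$ is globally $\frac12$-strongly convex and $F(0)=3/8$. By (14) and (15), $F(y)\ge\frac\kappa{72}\langle u,w\rangle^2$. By (13),

$$2|\mathbb E\langle u,w\rangle|=\Big(1-\frac1{480\kappa}\Big)^{1800\kappa}-\Big(1-\frac1{240\kappa}\Big)^{1800\kappa}\ge e^{-3.76}-e^{-7.5}>0.022.$$

Jensen's inequality now gives $\varrho\ge\frac83\cdot\frac\kappa{72}(0.011)^2\ge4\cdot10^{-6}\kappa$. □

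## E PROOF OF THEOREM 2

Here $\nabla F(w^*)=0$, so $D=F-F(w^*)$. Condition on $\widetilde w$, and put

$$v^t=w^t-w^*,\qquad T=\operatorname{supp}(\widetilde w),\qquad\Phi_t=\|v^t_T\|^2+10\|v^t_{T^c}\|^2.$$

Averaging over the block gives $\mathbb E_j\Phi_{t+1}-\Phi_t=-2\eta\langle g^t,v^t\rangle+\eta^2\|g^t\|^2$.

Under global smoothness, the proof of Lemma 1 with $v=\nabla D_i(w)$ gives that lemma in the Euclidean norm. Write $g^t=\nabla D_{\mathcal B}(w^t)-\xi$, where $\xi=\nabla D_{\mathcal B}(\widetilde w)-\nabla D(\widetilde w)$. If $|\mathcal B|=n$, then $\xi=0$. Otherwise the variance bound for a sample mean gives

$$\mathbb E\|\xi\|^2\le\frac{2LD(\widetilde w)}{|\mathcal B|}\le\frac{L^2\|v^0\|^2}{|\mathcal B|}\le\frac\mu{144\eta}\|v^0\|^2.$$

In both cases, $\eta^2\mathbb E\|g^t\|^2\le4\eta^2LD(w^t)+\frac{\eta\mu}{72}\|v^0\|^2$. We also have $\langle\nabla F(w^t),v^t\rangle\ge\max\{D(w^t),\mu\|v^t\|^2\}$ and $\|v^t\|^2\ge\Phi_t/10$. Since $2(1-2\eta L)/10\ge0.19$, it follows that

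$$\mathbb E\Phi_{t+1}\le(1-0.19\,\eta\mu)\,\mathbb E\Phi_t+\frac{\eta\mu}{72}\|v^0\|^2.$$

Using $\eta\mu m\ge30$, we obtain

$$\mathbb E\|v^m\|^2\le\mathbb E\Phi_m\le\Big(10e^{-5.7}+\frac1{72\cdot0.19}\Big)\|v^0\|^2\le\frac18\|v^0\|^2.$$

Finally, $HT(w^m,s)$ is at least as close to $w^m$ as $w^*$ is, so $\|HT(w^m,s)-w^*\|\le2\|v^m\|$. Each epoch therefore at least halves the expected squared distance. The objective bound follows from $\frac\mu2\|w-w^*\|^2\le D(w)\le\frac L2\|w-w^*\|^2$. □
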